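# Quasi-Polynomially Optimal Static Reduction of Mutually Interfering Reactive Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-order reduction (POR) and transaction reduction (TR) shrink a state space by reordering actions that commute. We ask how small such reordering can make a state space, and whether an algorithm can get close to that limit.

We answer both questions for programs with any number of threads whose control-flow graphs are strongly connected. The left/right commutativity relation is static. It is arbitrary, except that a thread that can affect another can also be affected by it. Let $n$ be the program size, and let $\mathrm{opt}$ be the least number of control states visited by a reduction that is sound for all interpretations of the actions. We give a parameter $\kappa$, computable in polynomial time, with
$$2^{\Omega(\kappa)}\le \mathrm{opt}\le n^{O((\kappa+\log n)\log n)}.$$

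The upper bound comes from an explicit combination of TR and POR, whose size and construction time are therefore $(n\cdot\mathrm{opt})^{O(\log^2 n)}$. If the interference graph of the threads is 3-connected, transactions alone reach size $(n\cdot\mathrm{opt})^{O(1)}$.

## 1 Introduction

POR [7, 16] keeps only some representative interleavings of a concurrent program, usually by firing a subset of the enabled actions in each state. TR [12] runs a stretch of one thread without interruption, provided that its early actions can be postponed past remote actions and its late actions can be advanced. Laarman [10] showed that the two methods have different strengths and that locally optimal transactions can be found in polynomial time. He left their combination open.

Two programs with threads $i=1,\dots,p$ illustrate the difference.

- $\mathit{ring}$: thread $i$ runs `while(*) {`$l_i$`;` $r_i$`}`. Only $r_i$ and $l_{i+1}$ conflict, with indices modulo $p$.
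- $\mathit{clique}$: thread $i$ runs `while(*) {`$a_i$`;` $b_i$`}`. The $a_i$ are local, and all $b_i$ conflict with each other.

Both have $2^p$ control states. TR reduces $\mathit{clique}$ to $p+1$ states but finds nothing to merge in $\mathit{ring}$. A good choice of representative interleavings removes the exponential growth from $\mathit{ring}$. However, a reduction that preserves all continuations of every state it visits, as stubborn sets do, cannot reduce $\mathit{clique}$ (see Section 4).

A method that handles both examples might still lose exponentially to a third way of exploiting commutativity. The proper yardstick is thus the smallest of *all* reductions that the control flow and the commutativity relation justify. These may use extra memory, nondeterminism and unbounded look-ahead. We write $\mathrm{opt}$ for the number of control states that the best of them visits. Comparisons with a global optimum are known to be difficult: if the optimum may also exploit which actions block, no algorithm gets polynomially close to it unless $\mathsf P=\mathsf{NP}$ [8].

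The current paper considers *reactive* threads, whose control-flow graphs are strongly connected, with *mutual* interference. Branching, nested loops, one-sided commutativity of actions and the communication topology are otherwise unrestricted. For such programs of size $n$ we contribute:

1. A parameter $\kappa$, computable in polynomial time, such that every sound reduction visits $2^{\Omega(\kappa)}$ control states (Theorem 1).
2. A combination of TR with a choice of representative interleavings that visits $(n\cdot\mathrm{opt})^{O(\log^2 n)}$ control states and is constructed within the same time bound (Theorem 2).
3. A converse to Lipton's theorem: for 3-connected interference graphs, transactions that yield at minimum cuts are polynomially optimal among all sound reductions (Theorem 3).

So, on this class of programs, whenever any use of static commutativity brings the control state space down to quasi-polynomial size, one fixed algorithm does so too. The results do not compare against methods that inspect data to rule out runs or to find additional commutativity. All proofs are in Appendix A.

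## 2 Preliminaries

**Reactive programs.** A program $\Pi$ has a set $P$ of $p$ threads. Thread $i$ is a finite, strongly connected directed multigraph. Its vertices are *locations*, one of which is its *home*, and its edges form its set $A_i$ of *actions*. We let $n\ge2$ bound the total number of locations and actions.

A *state* assigns a location to each thread, and $\sigma_0$ is the state with all threads at home. An *execution* from $\sigma$ to $\sigma'$ is a word of actions whose restriction to each thread $i$ is a walk from $\sigma(i)$ to $\sigma'(i)$. A *run* is an execution from $\sigma_0$ to $\sigma_0$.

**Commutativity.** The program comes with a relation $\rhd$ between actions of different threads. We read $\alpha\rhd\beta$ as "$\alpha\beta$ may not be replaced by $\beta\alpha$". The relation need not be symmetric.

For a set $U$ of threads, $\alpha$ is a *$U$-output* if $\alpha\rhd\beta$ for some action $\beta$ of a thread in $U$. It is a *$U$-input* if $\beta\rhd\alpha$ for some such $\beta$. We omit $U$ when $U=P$. Lipton's right movers are the actions that are not outputs, and his left movers are those that are not inputs.

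Throughout, interference is *mutual*: if thread $i$ has a $j$-output, then $j$ has an $i$-output. This holds for read/write conflicts and for locks. The pairs of interfering threads are the edges of the undirected *interference graph* $\Gamma$.

**Reductions.** The *events* of an execution $u$ are its occurrences of actions. We write $e\to f$ if $e$ precedes $f$ in $u$ and either both belong to one thread or their actions satisfy $e\rhd f$. A *cover* of $u$ is an ordering of its events that respects $\to$. A cover of a cover of $u$ is a cover of $u$. A *cut* is a set of events closed under $\to$-predecessors. It contains a prefix of each thread's events and so determines a state.

**Definition 1.** A set $H$ of states is *sound* if every run has a cover that visits only states of $H$. The least size of a sound set is $\mathrm{opt}(\Pi)$.

An *interpretation* assigns to each action $\alpha$ a relation $R_\alpha$ on a set of data values. We require $R_\alpha R_\beta\subseteq R_\beta R_\alpha$, composing from left to right, whenever $\alpha,\beta$ belong to different threads and $\alpha\not\rhd\beta$. Actions may block and may be nondeterministic.

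**Lemma 1.** *$H$ is sound if and only if, in every interpretation, the runs that stay in $H$ compute the same relation as all runs.*

A reduced system may attach phases, sleep sets or other memory to its states. If it is correct for all interpretations, the control states that it passes through still form a sound set. We count the internal states of transactions. Hiding them saves at most a factor $n+1$, since each differs from an external state in one thread.

**Transaction reduction.** A *$(U,V)$-gap* of a thread is a walk in its graph from the target of a $U$-output to the source of a $V$-input. It may be a single location, and it may contain further inputs and outputs. A *gap* is a $(P,P)$-gap. A thread is *atomic* if all its gaps contain home. We use Lipton's theorem in the following form.

**Lemma 2 ([12]).** *Split each thread's events in an execution into consecutive pieces, such that no output strictly precedes an input within a piece. Then some cover executes each piece without interruption.*

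The components of $\Gamma$ can be executed one after another, and the optimum of each is at most $\mathrm{opt}(\Pi)$. An isolated thread needs at most $n$ states. We therefore assume that $\Gamma$ is connected and $p\geq2$. For other programs, $\kappa$ is the maximum over the components, with value $0$ for an isolated thread.

## 3 Near-Optimal Reduction

We first identify states that no reduction can avoid. We then define $\kappa$, which counts independent sources of such states. Finally, we build a reduction whose size is controlled by $\kappa$.

### 3.1 Unavoidable states

A reactive thread can pass a dependency from any neighbor to any other, and afterwards still move to any of its locations. The lemmas of this section rest on that observation.

For a nonempty $Z\subseteq P$, let $\Pi[Z]$ be the following program on the threads $Z$. Actions $\alpha,\beta$ of different threads are related if $\alpha\rhd\beta$, or if $\alpha$ is a $C$-output and $\beta$ a $C$-input for some component $C$ of $\Gamma-Z$. Interference in $\Pi[Z]$ is again mutual, and its graph is connected.

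**Lemma 3.**
*(a) $\mathrm{opt}(\Pi[Z])\le\mathrm{opt}(\Pi)$.*

*(b) Suppose that all threads outside $Z$ are atomic and that $H$ is sound for $\Pi[Z]$. Then the states that extend a state of $H$, with at most one thread outside $Z$ away from home, form a sound set for $\Pi$.*

The next lemma forces many threads into prescribed gaps at once. One spanning tree ties the outputs to the past of a single event, and another ties the inputs to its future.

**Lemma 4.** *Let $U\subseteq P$. Take two trees in $\Gamma$ with vertex set $U$, a common root $w$, and parent maps $t$ and $t'$. For each $i\in U\setminus\{w\}$ choose a $(t(i),t'(i))$-gap, and let $v$ be any interleaving of these gaps. Then every sound set contains a state that is at home outside $U$ and agrees on $U\setminus\{w\}$ with the state of a cut of $v$.*

Call a linear order on $P$ *connected* if every thread except the first has an earlier neighbor.

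**Lemma 5.**
*(a) Let $U$ be a nonempty connected set of threads, disjoint from $X\subseteq P$. If every thread of $X$ has a $(U,U)$-gap that avoids home, then $\mathrm{opt}\ge2^{|X|}$.*

*(b) Let $<$ and $<'$ be connected orders with the same first thread $w$. For $i\ne w$, let $c_i$ be the least number of locations that meet all $(\{j:j<i\},\{j:j<'i\})$-gaps of $i$. Then $\mathrm{opt}\ge\prod_{i\neq w}c_i$.*

### 3.2 The parameter $\kappa$

**Blocks.** A *block* of $\Gamma$ is a bridge or a maximal 2-connected subgraph. The tree $\mathcal T$ has the threads and the blocks as nodes, and joins each block to its threads. When $\mathcal T$ is rooted at a thread $w$, we write $B(i,w)$ for the parent block of a thread $i\ne w$, and *below* means "a proper descendant of". For a block $B$, the program $\Pi[B]$ is simply the restriction of $\Pi$ to $B$.

A thread of $B$ is *hard in $B$* if it has a $(B,B)$-gap that avoids home. It is *wide in $B$* if no single location lies on all its $(B,B)$-gaps. A block is *large* if at least three threads are hard in it, and *small* otherwise.

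**Small blocks.** For a root $w$, let $K_w$ be the set of threads $i\neq w$ such that $B(i,w)$ is small and $i$ is hard in it. Let $\mathrm{wide}(w)$ count the $i\in K_w$ that are wide in $B(i,w)$. Let $\mathrm{tips}(w)$ count the *tips*, which are the members of $K_w$ with no member of $K_w$ below them.

**Large blocks.** A *portal* of a large block $B$ is a thread of $B$ on the path in $\mathcal T$ from $B$ to another large block. Let $Z_B$ consist of the portals and the hard threads of $B$. The interference graph $G_B$ of $\Pi[Z_B]$ is 2-connected, because deleting a vertex leaves $B$ connected. We will choose a set $W_B\subseteq Z_B$ such that the components of $G_B-W_B$, called *chains*, are paths of threads of degree two.

A chain thread has a left neighbor $\mathsf l$ and a right neighbor $\mathsf r$. With gaps taken in $\Pi[Z_B]$, and for $s\in\{\mathsf l,\mathsf r\}$, a location of the thread is

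- *$s$-narrow* if it lies on every $(s,s)$-gap,
- *$s$-lazy* if it lies on every $(s,\{\mathsf l,\mathsf r\})$-gap,
- *$s$-eager* if it lies on every $(\{\mathsf l,\mathsf r\},s)$-gap.

A thread has such a property if one of its locations does. Number the threads of a chain from left to right. An *obstruction* is an interval $[i,j]$ of the chain with $j\ge i+2$, where $i$ is not $\mathsf r$-lazy and $j$ is not $\mathsf l$-eager.

We compute $W_B$ in four steps, in which "chain" refers to the current $W_B$.

1. Start with the portals and the threads of degree at least three in $G_B$, or with one arbitrary thread of $Z_B$ if there are none. Fix a strongly connected orientation of $G_B$; every connected bridgeless graph has one [13]. Name the sides so that it directs each chain from left to right.
2. While a chain has an obstruction, take one with the leftmost right end and add that end to $W_B$. Then, once for each resulting chain that has a thread that is not $\mathsf r$-lazy, add the first such thread and its right neighbor.
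3. Repeat Step 2 with left and right exchanged.
4. Add every chain thread that is not both $\mathsf l$-narrow and $\mathsf r$-narrow.

Let $s_B$ be the final number of chains. Each chain satisfies:

- **U1** All its threads are $\mathsf l$-narrow and $\mathsf r$-narrow.
- **U2** All its threads are $\mathsf r$-lazy, or all are $\mathsf l$-eager.
- **U3** All its threads are $\mathsf l$-lazy, or all are $\mathsf r$-eager.

**Definition 2.** $\displaystyle\kappa=\sum_{B\text{ large}}\big(|W_B|+s_B\big)+\max_{w\in P}\big(\mathrm{wide}(w)+\mathrm{tips}(w)\big).$

Each test on gaps is a reachability query in one control-flow graph, so $\kappa$ is computable in polynomial time.

**Theorem 1.** *There is a constant $c>0$ such that every reactive program with mutual interference has $\mathrm{opt}\ge2^{c\kappa}$.*

### 3.3 Reduced systems

We reorder each block separately and then merge the results. Merging needs care. Even on a path of threads, a poor schedule can visit exponentially many sets of threads that have already started. We avoid this with a centroid decomposition of $\mathcal T$.

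Suppose that some pairs $(i,B)$ with $i\in B$ have been given a *default* location $z_{i,B}$.

**Definition 3 (Splices).** A state $\tau$ is a *splice* of the pair $(\sigma,\sigma')$ with root $w$ if there are threads other than $w$, called *tops*, none below another, such that:

- for each top, $\tau$ agrees on that top and all threads below it either with $\sigma$ or with $\sigma'$;
- every remaining thread $i\ne w$ is at $z_{i,B(i,w)}$, if that default is defined.

In particular, $\sigma$ and $\sigma'$ are splices of $(\sigma,\sigma')$.

**Definition 4 (Generated states).** A *round* updates a pair of states and a subtree $C$ of $\mathcal T$. Delete a fixed centroid of $C$, leaving components $C_1,\dots,C_k$ of at most half its size. Choose two splices $\tau,\tau'$ of the pair and an index $1\le j\le k$. For $0\le h\le k$, let $\tau^h$ copy $\tau'$ on the threads of $C_1,\dots,C_h$ and $\tau$ elsewhere. The new pair is $(\tau^{j-1},\tau^j)$ and the new subtree is $C_j$.

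A state is *generated by* $(\sigma,\sigma')$ if it is a splice of a pair obtained from $(\sigma,\sigma')$ and $C=\mathcal T$ in zero or more rounds.

At most $d=\log_2(2p)$ rounds are possible.

**Lemma 6.** *Let $u$ be an execution from $\sigma$ to $\sigma'$. For each block $B$, let $u_B$ cover the restriction of $u$ to $B$. Suppose that in $u_B$ thread $i$ is at $z_{i,B}$, if defined, whenever another thread acts between two events of $i$. Then $u$ has a cover that restricts to $u_B$ on each block and visits only states generated by $(\sigma,\sigma')$.*

Transactions provide $u_B$ for a small block. In a large block they eliminate the threads outside $Z_B$, and the chains are handled by choosing representative interleavings. On a lazy side, a chain executes only what the threads of $W_B$ have demanded so far, which exploits right-commutativity. On an eager side, it executes everything that need not wait for them, which exploits left-commutativity. Conditions U1–U3 ensure that each chain then has only polynomially many resting states.

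**Lemma 7.** *For every large block $B$, a sound set $H_B$ for $\Pi[B]$ can be listed in time $n^{O(|W_B|+s_B+\log n)}$.*

**Algorithm 1.**

1. Compute the blocks, and list $H_B$ for each large block $B$.
2. In each small block $B$, give every thread that is not wide a default that lies on all its $(B,B)$-gaps. Choose home if the thread is not hard. Leave all other defaults undefined.
3. List a set containing every state that is generated by $(\sigma_0,\sigma_0)$ and restricts to a member of $H_B$ on each large block. To do so, enumerate the short descriptions given in the proof of Theorem 2.

**Theorem 2.** *For every reactive program with mutual interference, Algorithm 1 lists a sound set. Its size and the running time are at most*
$$n^{O((\kappa+\log n)\log n)}\le(n\cdot\mathrm{opt})^{O(\log^2 n)}.$$

By Theorems 1 and 2, a family of such programs has sound reductions of quasi-polynomial size exactly when $\kappa$ is polylogarithmic in $n$. Moreover, $\log(n\cdot\mathrm{opt})$ can be approximated within a factor $O(\log^2n)$ in polynomial time, without exploring any state space.

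## 4 Comparison between TR and POR

**When transactions suffice.** Let the *yield set* $Y_i$ be a smallest set of locations of thread $i$ that contains home and meets every gap. One minimum-cut computation finds it. By Lemma 2, the set $H_{\mathrm{TR}}$ of states with at most one thread outside its yield set is sound.

**Theorem 3.** *For every reactive program with mutual interference and a 3-connected interference graph, $|H_{\mathrm{TR}}|\le(n\cdot\mathrm{opt})^{O(1)}$.*

Here the optimum may use the entire relation $\rhd$, while $H_{\mathrm{TR}}$ uses only the mover type of each action.

**When they do not.** Theorem 3 fails for 2-connected graphs. In $\mathit{ring}$, both locations of every thread must yield, so $|H_{\mathrm{TR}}|=2^p$. However, the target of $r_i$ is $\mathsf r$-lazy and the target of $l_i$ is $\mathsf l$-lazy. Hence $|W_B|=s_B=1$, and Lemma 7 gives $n^{O(\log n)}$ states.

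**Preserving all continuations.** All threads of $\mathit{clique}$ are atomic, so $|H_{\mathrm{TR}}|=p+1$. Suppose instead that $\sigma_0\in H$ and that, from each state of $H$, every execution to $\sigma_0$ has a cover in $H$. Take a state of $H$ where the set of threads away from home is $X$, and let $i\notin X$. The execution $a_ib_i$, followed by the $b_j$ with $j\in X$, is its own only cover. So the state for $X\cup\{i\}$ lies in $H$, and $|H|=2^p$ by induction.

On the disjoint union of $\mathit{ring}$ and $\mathit{clique}$, both $H_{\mathrm{TR}}$ and every such $H$ are thus exponential, whereas Algorithm 1 is quasi-polynomial.

**Data and invariants.** A search restricted to $H$ over a data domain $D$ visits at most $|H|\cdot|D|$ states. By Lemma 1 it preserves postconditions. An invariant over the data can be reduced to a postcondition as follows. Add a monitor thread that records violations and conflicts in both directions with the visible actions. Also allow each thread to return home from any location by a local action that blocks its later steps. Our bounds then hold for the instrumented program, whose optimum may be larger.

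## 5 Related Work

Transactions are due to Lipton [12], and covers are the semi-commutation order of Clerbout and Latteux [2]. Laarman [10] makes movers dynamic by means of stubborn sets. His optimality result concerns the decision taken in a single state. Valmari and Hansen [17] study a local notion of optimality for stubborn sets. Optimal dynamic POR [1] minimizes the number of executions rather than the number of states.

Herbreteau, Larroze-Jardiné and Walukiewicz [8] ask for stateful reductions close to the global optimum. They prove that polynomial closeness is impossible unless $\mathsf P=\mathsf{NP}$, already for acyclic programs with await instructions. Their optimum has to represent only the feasible runs. Ours has to be correct for all interpretations, so the results do not conflict.

Farzan and Vandikas [5] define reductions from semi-commutativity and observe that these are incomparable with Lipton's. Farzan, Klumpp and Podelski [4] study the size of automata for lexicographic reductions, and obtain linear size when all threads commute. Enea, Farzan and Klumpp [3] use the same data-free covering relation as we do. They decide in polynomial time whether given atomic blocks and rendezvous points are sound for a parameterized program without synchronization. We know of no earlier algorithm that approximates the smallest sound reduction for arbitrarily many looping threads with an arbitrary topology.

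Our proofs use several known ideas. Chains of dependencies through other threads appear as obstacles to atomicity in [3, 14]. The counting in Lemma 5 is a fooling-set argument [6]. That a graph without a many-leaved spanning tree consists of few long paths goes back to work such as [9]. Stubborn sets are known to reduce the ring of dining philosophers to polynomial size [15], and the eager schedule in Lemma 7 is in that spirit.

## 6 Conclusion

For reactive threads with mutual interference, we determined up to a quasi-polynomial how far static commutativity can reduce the control state space. Transactions within blocks, lazy and eager scheduling of chains, and a balanced merge of the blocks come that close to every sound reduction. For 3-connected interference graphs, transactions alone come polynomially close.

We do not know whether polynomial closeness is achievable for all topologies. One-way interference between threads, control-flow graphs that are not strongly connected, and state-dependent commutativity are also left open. The construction has not been implemented.

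## A Correctness Proofs

A *tour* of a thread is a closed walk from home that contains all its actions. Tours exist by strong connectivity. Together with mutuality, strong connectivity also gives every thread a $(j,k)$-gap for any neighbors $j$ and $k$. We use Menger's theorem in this form: the least number of locations that meet all $(U,V)$-gaps of a thread equals the largest number of location-disjoint $(U,V)$-gaps.

### Proof of Lemma 1

A cover is reached from $u$ by adjacent swaps that each reverse a pair not related by $\to$. Each swap can only enlarge the computed relation. Hence a sound set preserves the relation computed by all runs.

Conversely, fix a run $u$ and take its cuts as data values. Let $R_\alpha$ relate a cut $I$ to a cut $I\cup\{e\}$ when $e\notin I$ is an occurrence of $\alpha$. If $I$, $I\cup\{e\}$ and $I\cup\{e,f\}$ are cuts and $e\not\to f$, then $I\cup\{f\}$ is a cut. So this is an interpretation. The words that lead from the empty cut to the full cut are exactly the covers of $u$, and one of them must stay in $H$. ∎

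### Proof of Lemma 2

Let the *commit* of a piece be its first output, or its last event if it has no output. Order the pieces as their commits occur in the execution. Suppose that $e\to f$ for events of different threads. The commit of $e$'s piece is no later than the output $e$, and the commit of $f$'s piece is no earlier than the input $f$. Hence the new order respects $\to$. ∎

### Proof of Lemma 3

(a) Take a run $u$ of $\Pi[Z]$. After each event insert $2p$ phases, in each of which every thread outside $Z$ performs a tour. Two phases let a thread receive a dependency and pass it on. So the inserted word carries dependencies along every simple path of $\Gamma-Z$, and $e\to f$ in $u$ implies $e\to^+f$ in the new run. Every cover of the new run therefore restricts to a cover of $u$. Thus the projection of a sound set to $Z$ is sound.

(b) Take a run of $\Pi$. By Lemma 2 we may assume that each *iteration* of a thread outside $Z$, from one visit of home to the next, is uninterrupted. Contract each such iteration to a node. The resulting graph of $\to$ is acyclic.

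Let $v$ be a cover in $H$, with respect to $\Pi[Z]$, of the restriction of the run to $Z$. Consider a path between events $e,f$ of $Z$ whose inner nodes are all iterations. These iterations lie in one component of $\Gamma-Z$. Hence $e\to f$ holds in $\Pi[Z]$, and $e$ precedes $f$ in $v$. Adding the order of $v$ to the graph thus creates no cycle. Any topological order is the required cover. ∎

### Proof of Lemma 4

If $U=\{w\}$, take $\sigma_0$. Otherwise, let $\alpha_i$ be a $t(i)$-output that enters the chosen gap of $i$, and let $\beta_i$ be a $t'(i)$-input that leaves it. Form a run from five parts.

1. Each $i\in U\setminus\{w\}$ performs a tour and then a walk ending with $\alpha_i$. Children under $t$ go before their parents.
2. Thread $w$ performs a tour. Call its last event $e$.
3. The word $v$ is executed.
4. Thread $w$ performs a tour.
5. Each $i\in U\setminus\{w\}$ performs $\beta_i$, walks home and performs a tour. Parents under $t'$ go before their children.

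The displayed occurrence of $\alpha_i$ has an arc into the first tour of its parent. By induction along $t$, we get $\alpha_i\to^+e$. Symmetrically, $e\to^+\beta_i$. In any cover, the prefix ending with $e$ therefore contains all these $\alpha_i$ and none of these $\beta_i$. Its events from $v$ form a cut of $v$, and threads outside $U$ never move. ∎

### Proof of Lemma 5

(a) For each $X'\subseteq X$, apply Lemma 4 to $U\cup X'$. Use a rooted spanning tree of $U$ for both trees. Attach the threads of $X'$ as leaves, as their home-avoiding gaps require. In the resulting state, the threads of $X$ away from home are exactly those of $X'$.

(b) Fix $c_i$ disjoint gaps for each $i\neq w$, and choose one per thread. The chosen gap is a $(t(i),t'(i))$-gap for neighbors $t(i)<i$ and $t'(i)<'i$. These maps define spanning trees rooted at $w$. Lemma 4 gives a state that lies on all chosen gaps, and different choices give different states. ∎

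### Proof of Theorem 1

Let $\lambda=\log_2\mathrm{opt}(\Pi)$. We bound each contribution to $\kappa$ by $O(\lambda)$. We repeatedly use that a block stays connected when one thread is deleted.

**Tips.** Root $\mathcal T$ at $w$. A small block is the parent of at most two tips. Form $X$ by choosing one tip from each block that is the parent of a tip. Let $U$ consist of the threads that are neither in $X$ nor below a thread of $X$. Then $U$ is connected. Since no tip is below another, $U$ contains $B(i,w)\setminus\{i\}$ for each $i\in X$. Lemma 5(a) gives $\mathrm{tips}(w)\le2\lambda$.

**Wide threads.** Choose one wide child of each small block that has one. Order the threads block by block, from the root downwards. Within a block, search from its parent thread while avoiding the chosen thread, and put the chosen thread last. This order is connected, and each chosen thread comes after the rest of its parent block. Using it twice in Lemma 5(b) gives $\mathrm{wide}(w)\le2\lambda$.

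**The number of large blocks.** Let there be $b$ large blocks. If $b=0$ we are done. Otherwise root $\mathcal T$ at a large block. Each large block $B$ has at most one portal above it. Each portal below $B$ leads to a different large block whose nearest large ancestor is $B$. So there are at most $2b$ pairs of a large block and one of its portals.

It follows that at least $b/3$ large blocks have a hard thread that is not a portal. Form $X$ by choosing one such thread from each of them. Consider the blocks in the least subtree of $\mathcal T$ that contains all large blocks. Each thread of $X$ lies in only one of these blocks, so their threads outside $X$ form a connected set $U$. Lemma 5(a) gives $b\le3\lambda$.

**A common program for the large blocks.** Put $Z=\bigcup_BZ_B$, and let $G$ be the interference graph of $\Pi[Z]$. By Lemma 3(a), we may prove the remaining bounds in $\Pi[Z]$.

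The part of $\Gamma$ that hangs off a large block $B$ at a non-portal contains no thread of $Z$. Hence $\Pi[Z]$ restricts to $\Pi[Z_B]$ on $Z_B$, and the non-portals of $Z_B$ have no neighbors in $G$ outside $Z_B$.

Since $B$ is 2-connected, every component of $B-Z_B$ has at least two neighbors in $Z_B$. By mutuality, the $B$-outputs and $B$-inputs of a thread of $Z_B$ therefore remain outputs and inputs in $\Pi[Z]$. So every non-portal $i\in Z$ has a home-avoiding $(j_i,k_i)$-gap for some neighbors $j_i,k_i$ in $G$.

**Step 1 of the construction.** Take any spanning tree of $G$. On its non-portal leaves, form the graph that joins $i$ to $j_i$ and $k_i$, where these are such leaves too. Every subgraph has average degree at most four, so this graph is 5-colorable. Lemma 5(a) applies to each color class $X$, with $U=Z\setminus X$. Thus every spanning tree has at most $\ell=2b+5\lambda$ leaves.

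Now take a spanning tree with the most leaves. At most $2\ell$ vertices have tree degree other than two, and they divide the tree into at most $2\ell$ paths. Call a vertex *near* if it is within tree distance two of one of these vertices. At most $10\ell$ vertices are near.

Suppose that a vertex $x$ that is not near has a non-tree edge $xy$. Let $x,x_1,x_2,\dots$ be the tree path to $y$, and replace the edge $x_1x_2$ by $xy$. Then $x_1$ becomes a leaf. If $x_2=y$, no leaf is lost. Otherwise $x_2$ also becomes a leaf, and at most the leaf $y$ is lost. Both cases contradict maximality.

So the vertices that are not near have degree two in $G$ and form at most $2\ell$ paths. After Step 1 we have $\sum_B|W_B|\le2b+10\ell+1$. Each chain contains a near vertex, or is a component of one of those paths after the sets $W_B$ are deleted. Hence there are $O(\lambda)$ chains.

**Two spanning trees.** Orient each $G_B$ as in Step 1, and direct all other edges of $G$ both ways. The result is strongly connected. Choose a root in some $W_B$ from Step 1. Let $T^{\mathsf r}$ be a spanning tree directed towards the root, and $T^{\mathsf l}$ one directed away from it. The parent of every chain thread is its right neighbor in $T^{\mathsf r}$ and its left neighbor in $T^{\mathsf l}$.

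**Step 4.** A thread that is not $s$-narrow has two disjoint $(s,s)$-gaps. Lemma 4, with $T^s$ for both trees, lets us choose between them independently in all such threads. So there are at most $\lambda$ such threads for each side $s$.

**Steps 2 and 3.** The obstructions taken in Step 2 are pairwise disjoint. Let there be $k$ of them, over all blocks. We apply Lemma 4 with $T^{\mathsf r}$ as the first tree and $T^{\mathsf l}$ as the second, so every chain thread needs an $(\mathsf r,\mathsf l)$-gap. For each obstruction $[i,j]$ choose these as follows.

- Thread $i$ has two disjoint $(\mathsf r,\{\mathsf l,\mathsf r\})$-gaps. Pick one, $\pi$, at random. If it is an $(\mathsf r,\mathsf l)$-gap, use it. Otherwise extend it by an $\mathsf r$-input $\beta$, and continue to the source of an $\mathsf l$-input.
- Thread $j$ has two disjoint $(\{\mathsf l,\mathsf r\},\mathsf l)$-gaps. Pick one, $\rho$, at random. If it is an $(\mathsf r,\mathsf l)$-gap, use it. Otherwise precede it by a walk that starts at the target of an $\mathsf r$-output and ends with an $\mathsf l$-output $\alpha$.
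- Each thread strictly between $i$ and $j$ uses a gap that contains two consecutive tours.

All random choices are uniform and independent, and the other threads use arbitrary gaps of the required type. Let $v$ execute the gaps one after another, from right to left within each chain.

In every cut of $v$, thread $i$ is on $\pi$ or thread $j$ is on $\rho$. This is immediate if either gap was not extended. Otherwise the tours give $\alpha\to^+\beta$, so the cut omits $\beta$ or contains $\alpha$.

A fixed state meets this condition for all $k$ obstructions with probability at most $(3/4)^k$. By Lemma 4, a sound set contains such a state for every outcome. Hence $\mathrm{opt}\ge(4/3)^k$ and $k=O(\lambda)$.

Each thread added to a set $W_B$ increases the number of chains by at most one. The second half of Step 2 adds at most two threads per chain. So Step 2 adds $O(\lambda)$ threads and chains. Step 3 is symmetric, with the two trees exchanged. Altogether $\kappa=O(\lambda)$. ∎

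### Proof of Lemma 6

The union of the orders $u_B$ is acyclic. To see this, add the blocks one at a time along $\mathcal T$. Each new word shares with the earlier ones only the events of one thread, in the same order, so the words can be merged.

Let $\preceq$ be the partial order that the $u_B$ generate, and call its downward closed sets *positions*. Every arc $e\to f$ lies within a block. It therefore suffices to go from the empty position to the full one, adding one event at a time and visiting only generated states. We write $S_i$ for the events of thread $i$ in a position $S$. Since $\mathcal T$ is a tree, we have:

(∗) If $f\preceq g$ and thread $i$ lies on the path in $\mathcal T$ between the threads of $f$ and $g$, then $f\preceq f'\preceq g$ for some event $f'$ of $i$.

**A splice for each event.** Let $S\subseteq S'$ be positions, and let $e\in S'\setminus S$ be an event of thread $w$. Root $\mathcal T$ at $w$, and put $D=S\cup\{f:f\preceq e\}$. Call $i\ne w$ *exhausted* if $S_i\ne D_i=S'_i$. Obtain $M_e$ from $D$ by adding all events of $S'$ in threads below an exhausted thread.

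The set $M_e$ is a position. Indeed, let $g$ be added below an exhausted thread $i$, and let $f\preceq g$. Then $f\in S'$. Either the thread of $f$ is below $i$, or by (∗) we have $f\preceq f'$ for some $f'\in S'_i=D_i$. In both cases $f\in M_e$.

The event $e$ is maximal in $D$. By (∗) it is also maximal in $M_e$, so $M_e\setminus\{e\}$ is a position too.

We claim that the state of $M_e$ is a splice, with root $w$, of the states of $S$ and $S'$. Consider a thread $i\neq w$.

- If $i$ is exhausted or below an exhausted thread, then $M_e$ agrees with $S'$ at and below $i$.
- Otherwise, if $D_i=S_i$, then (∗) shows that $D$ agrees with $S$ below $i$. No thread there is exhausted, so $M_e$ agrees with $S$ at and below $i$.
- Otherwise $S_i\subsetneq D_i\subsetneq S'_i$. Let $B=B(i,w)$, with parent thread $j$. The last event $f$ of $u_B$ in $D$ is not in $S$, so $f\preceq e$. By (∗) and the choice of $f$, it is an event of $j$. It lies between two events of $i$ in $u_B$, so $i$ is at $z_{i,B}$ if that is defined.

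The highest threads in the first two cases serve as tops, which proves the claim. The state of $M_e\setminus\{e\}$ differs only at the root, so it is a splice as well.

Now let $e'\in S'\setminus S$ follow $e$ in some $u_B$, and let $w'$ be its thread. A thread $i$ that is exhausted for $e$ differs from $w'$, since $e'\notin D$. Also $w'$ is not below $i$, since $w$ and $w'$ share a block. So $i$ has the same descendants for both roots and is exhausted for $e'$. As $e$ is maximal in $M_e$, we obtain $M_e\subseteq M_{e'}\setminus\{e'\}$.

**Recursion.** Say that an event *belongs* to its thread and to all blocks containing that thread. These nodes are connected in $\mathcal T$. Suppose that the events of $S'\setminus S$ belong only to nodes of a subtree $C$. Initially $C=\mathcal T$, $S$ is empty and $S'$ is full.

Let $e_1\prec\dots\prec e_t$ be the events of $S'\setminus S$ that belong to the centroid of $C$. They lie in a common $u_B$, so
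$$S\subseteq M_{e_1}\setminus\{e_1\}\subset M_{e_1}\subseteq M_{e_2}\setminus\{e_2\}\subset\dots\subset M_{e_t}\subseteq S'.$$
All these positions have splices as states, and each step written $\subset$ adds one event.

Consider one of the other steps, $R\subseteq R'$. Each event of $R'\setminus R$ belongs only to nodes of one of the components $C_1,\dots,C_k$ left by the centroid. Let $R^j$ extend $R$ by the events of $R'\setminus R$ that belong to $C_1,\dots,C_j$. On each block, $R^j$ agrees with $R$ or with $R'$, so it is a position. We recurse on $R^{j-1}\subseteq R^j$ and $C_j$ for $j=1,\dots,k$. On states, each recursive call is exactly a round of Definition 4. Hence all visited states are generated. ∎

### Proof of Lemma 7

The threads of $B\setminus Z_B$ are atomic in $\Pi[B]$. By Lemma 3(b) it suffices to treat $\Pi[Z_B]$, at the cost of a factor $n+1$. Take a run $u$ of this program, and let $f_1,\dots,f_t$ be its events in $W_B$, in order.

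Fix a chain with threads $1,\dots,m$. Cuts and closures now refer to the events of this chain and the arcs between them. For a cut $I$, let $I(i)$ be its number of events in thread $i$. We call $i$ *unstarted* if $I$ contains none of its events, and *finished* if $I$ contains them all. In both cases the thread is at home.

For $1\le k\le t$, let $X_k$ be the set of chain events with an arc to one of $f_1,\dots,f_k$. Let $Y_k$ be the set of those with an arc from one of $f_k,\dots,f_t$. In $u$, all of $X_k$ precedes $f_k$ and all of $Y_k$ follows it. We construct cuts $J_1\subseteq\dots\subseteq J_t$ such that

1. $X_k\subseteq J_k$ and $Y_k\cap J_k=\emptyset$, and
2. the state of $J_k$ lies in an explicit set of $n^{O(1)}$ states that does not depend on $u$.

We drop the index $k$. Every cut defined below grows monotonically with $k$.

**Lazy and eager cuts.** Let $X^{\mathsf l},Y^{\mathsf l}$ be the parts of $X,Y$ due to arcs between thread $1$ and its left neighbor. Define $X^{\mathsf r},Y^{\mathsf r}$ likewise for thread $m$. For each side $s$, let $L^s$ be the downward closure of $X^s$, and let $E^s$ be the complement of the upward closure of $Y^s$. Then $L^s$ avoids $Y$ and $E^s$ contains $X$.

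Let $e$ be the last event of thread $i$ in $L^{\mathsf r}$. A path from $e$ to $X^{\mathsf r}$ cannot contain a later event of $i$. So $e\in X^{\mathsf r}$ if $i=m$, and otherwise $e$ has an arc to an event of thread $i+1$ in $L^{\mathsf r}$. In either case $e$ is an $\mathsf r$-output. Dually, the first event of $i$ outside $E^{\mathsf r}$ is an $\mathsf r$-input, and for $i<m$ it has an arc from an event of thread $i+1$ outside $E^{\mathsf r}$. Hence, for every cut $I$ and $i<m$,
$$\begin{aligned}L^{\mathsf r}(i)>I(i)&\ \Rightarrow\ L^{\mathsf r}(i+1)>I(i+1),\\ E^{\mathsf r}(i)<I(i)&\ \Rightarrow\ E^{\mathsf r}(i+1)<I(i+1).\end{aligned}\tag{1}$$
The mirror statements hold for side $\mathsf l$.

**Rounding.** Fix for the chain one valid alternative of U2 and one of U3. Together with U1, this gives each thread four properties. Choose a *witness* location for each, using as few distinct locations as possible.

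Suppose that $z$ is the witness for being $s$-lazy. Then no other witness $x\neq z$ can be reached from the target of an $s$-output while avoiding $z$. Otherwise every walk from $x$ to the source of an input would contain $z$. Every gap through $x$ would then contain $z$, and $z$ could replace $x$ for all properties, contradicting minimality. The dual statement holds for an eager witness.

A *stop* of a thread is a prefix of its events that is empty, is complete, or ends at a witness. Let $\lceil I\rceil$ and $\lfloor I\rfloor$ round each thread up and down to a stop.

If the chosen alternatives include $s$-lazy, then rounding up $L^s$ adds no input, since such an input would end a gap that avoids $z$. So $\lceil L^s\rceil$ is a cut and avoids $Y$. In it, each thread is unstarted, finished or at its $s$-lazy witness. Dually, for $s$-eager, $\lfloor E^s\rfloor$ is a cut containing $X$ in which each thread is unstarted, finished or at its $s$-eager witness.

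**A narrow cut.** Define $N$ from left to right. The *required* events of thread $1$ are those of $X^{\mathsf l}$. For $i>1$, they are the events of $i$ with an arc to an event of thread $i-1$ in $N$. If none is required, put $N(i)=0$. Otherwise include all events up to the last required event $e$. Then continue until the thread is at its $\mathsf l$-narrow witness or is finished.

Since $e$ is an $\mathsf l$-output, the continuation contains no $\mathsf l$-input. So every $\mathsf l$-input of $i$ in $N$ is no later than $e$. For $i>1$, it therefore precedes in $u$ an event of thread $i-1$ in $N$, and its predecessors in thread $i-1$ are in $N$. For $i=1$, it precedes $f_k$. Hence $N$ is a cut that contains $X^{\mathsf l}$ and avoids $Y^{\mathsf l}$.

**Combining the cuts.** According to the chosen alternatives, put
$$J=\begin{cases}\lceil L^{\mathsf l}\rceil\cup\lceil L^{\mathsf r}\rceil&\text{for $\mathsf r$-lazy and $\mathsf l$-lazy},\\ \lfloor E^{\mathsf l}\rfloor\cap\lfloor E^{\mathsf r}\rfloor&\text{for $\mathsf l$-eager and $\mathsf r$-eager},\\ (N\cup\lceil L^{\mathsf r}\rceil)\cap\lfloor E^{\mathsf r}\rfloor&\text{for $\mathsf r$-lazy and $\mathsf r$-eager}.\end{cases}$$
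The fourth case is the mirror image of the third. Property 1 holds in every case.

Let $I$ be a cut that consists of stops. Then $\lceil L^{\mathsf r}\rceil(i)>I(i)$ is equivalent to $L^{\mathsf r}(i)>I(i)$, and $\lfloor E^{\mathsf r}\rfloor(i)<I(i)$ is equivalent to $E^{\mathsf r}(i)<I(i)$. By (1), each union or intersection above thus changes its left operand on a suffix of the chain. So the chain splits into at most three intervals. On each, every thread is unstarted, finished or at its witness for one fixed property.

The unstarted and finished threads may still be scattered. To gather them, first finish all threads between the leftmost and the rightmost finished thread. In the resulting cut, remove all events of threads between the leftmost and the rightmost unstarted thread. Both operations map cuts to cuts, because arcs between threads join only neighbors. Both are monotone and leave threads $1$ and $m$ unchanged, so Property 1 is preserved.

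Afterwards, the threads in two intervals are at home. Every other thread is at the witness prescribed by the three intervals above. The state is determined by a constant number of interval ends, which gives Property 2.

**The cover.** For each chain, put $J_0=\emptyset$ and let $J_{t+1}$ contain all its events. For $k=1,\dots,t+1$, move the chains one at a time from $J_{k-1}$ to $J_k$, and then execute $f_k$ if $k\le t$. There are no arcs between different chains. By Property 1 this is a cover of $u$, as long as each move respects the arcs within its chain.

A move of a single thread visits at most $n$ states. For a longer chain, apply Lemma 6 to the chain alone. Its blocks are its edges. In the block $\{i,i+1\}$, take as defaults the $\mathsf r$-narrow witness of $i$ and the $\mathsf l$-narrow witness of $i+1$. Splitting the events at the visits of these locations, Lemma 2 supplies the covers that Lemma 6 requires.

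On a path, a splice is determined by its root, the location of the root, and at most two tops, each with its choice of $\sigma$ or $\sigma'$. There are $O(\log n)$ rounds, so each pair of states from Property 2 generates $n^{O(\log n)}$ states, which can be listed.

At any moment, at most one chain is in such a generated state, and all others are in states given by Property 2. The threads of $W_B$ have at most $n^{|W_B|}$ joint locations. Listing all combinations proves the lemma. ∎

### Proof of Theorem 2

Take a run $u$. For a large block, let $u_B$ be a cover within $H_B$. For a small block, apply Lemma 2. Split each thread that has a default at its visits of that default, and split each wide thread into single events.

Lemma 6 now gives a cover of $u$ in which every state $\tau$ is generated by $(\sigma_0,\sigma_0)$ and restricts to a member of $H_B$ on each large block. It remains to give every such $\tau$ a short description.

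Generating $\tau$ takes at most $2d+1$ splices. Let $\Omega$ be the set of their roots, and put $K=\bigcup_{w\in\Omega}K_w$. Call a top *relevant* if a thread of $K$ is at or below it. The description of $\tau$ consists of:

1. its restriction to each large block, as a member of $H_B$;
2. the indices chosen in the rounds, and the root of each splice;
3. the locations in $\tau$ of the roots and of the threads counted by $\mathrm{wide}(w)$ for $w\in\Omega$;
4. the relevant tops of each splice, each with the member of the pair that it copies.

Consider a thread $i$ whose location is not recorded in items 1 or 3. It has a default towards every root in $\Omega$. If $i\notin K$, all these defaults are home, so $i$ is at home throughout the generation. If $i\in K$, every top at or above $i$ is relevant. Items 2 and 4 then determine the location of $i$ in each splice and pair, by induction on the rounds. So $\tau$ can be computed from its description in polynomial time.

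We now count the relevant tops of a splice with root $w$. Let $i\in K$ be at or below such a top. If $i\in K_w$, there is a tip at or below $i$. Otherwise $i\in K_{w'}$ for some $w'\in\Omega$ with $B(i,w')\ne B(i,w)$, and then $w'$ is below $i$. Different tops have disjoint subtrees. Hence there are at most $\mathrm{tips}(w)+|\Omega|\le\kappa+2d+1$ relevant tops.

There are at most $\kappa$ large blocks, so by Lemma 7 item 1 has $n^{O(\kappa\log n)}$ possible values. Items 2–4 have $n^{O(d(\kappa+d))}$ possible values, and $d=O(\log n)$. Enumerating and decoding all descriptions lists a sound set in time $n^{O((\kappa+\log n)\log n)}$. By Theorem 1, $\kappa=O(\log\mathrm{opt})$, so this is at most $(n\cdot\mathrm{opt})^{O(\log^2n)}$. ∎

### Proof of Theorem 3

The graph $\Gamma$ is a single block $B$. Let $h$ be the number of its hard threads. Every other thread has $|Y_i|=1$.

If $h\ge4$, then $G_B$ has minimum degree at least three. Otherwise the at most two neighbors of some hard thread would separate it in $\Gamma$ from another hard thread. So all hard threads lie in $W_B$. In every case, $h\le\max(3,\kappa)$.

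Fix an edge $st$ of $\Gamma$. A 2-connected graph has a linear order with $s$ first and $t$ last in which every other vertex has an earlier and a later neighbor [11]. Call it $<_1$. Let $<_2$ begin with $s$ and continue with the other threads in reverse order. Both orders are connected. Each neighbor of a thread $i\notin\{s,t\}$ precedes $i$ in at least one of them.

For $a,b\in\{1,2\}$, let $c_i^{ab}\ge1$ be the number from Lemma 5(b) for the orders $<_a$ and $<_b$. Then $\prod_{i\ne s}c_i^{ab}\le\mathrm{opt}$. For $i\notin\{s,t\}$, the union of the four corresponding location sets meets every gap of $i$, so
$$|Y_i|\le1+\sum_{a,b}c_i^{ab}\le5\prod_{a,b}c_i^{ab}.$$
Applying this to the hard threads gives
$$|H_{\mathrm{TR}}|\le n\prod_i|Y_i|\le n^3\cdot5^h\cdot\mathrm{opt}^4.$$
By Theorem 1, this is $(n\cdot\mathrm{opt})^{O(1)}$. ∎
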